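# Exact Massively Parallel k-Means under Arbitrarily Small Perturbation Resilience

Claude

*Autonomous unpublished manuscript*

## Abstract

A point set in Euclidean space is α-perturbation resilient for k-means if its optimal clustering survives every distortion of the distances by factors in $[1,\alpha]$. Cohen-Addad, Mirrokni and Zhong (2022) recover this clustering in $O(1)$ rounds of Massively Parallel Computation (MPC), provided that $\alpha>6.1$ and each machine has more than $k$ words of memory. We show that for point sets of bounded doubling dimension, in any ambient dimension, **every constant $\alpha>1$ suffices**. Our algorithm is exact and fully scalable. It takes $O(1)$ rounds and near-linear total space for every $k$, and it runs sequentially in near-linear time.

Even in the plane, the earlier algorithms with near-linear dependence on $n$ needed $\alpha\ge 2+\sqrt3$ and had an $nk^2$ term in their running time. For α close to 1, only a polynomial-time algorithm with discrete centers was known. Some restriction on the dimension is necessary unless NP = RP.

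## 1. Introduction

In k-means clustering we partition $n$ points of $\mathbb R^d$ into $k$ clusters so as to minimize the total squared distance from the points to the means of their clusters. The problem is NP-hard already in the plane (Mahajan et al., 2012). In low dimension it has near-linear time approximation schemes (Cohen-Addad et al., 2019a). When $k$ is large, however, a $(1+\varepsilon)$-approximation may get a constant fraction of the clusters wrong.

Large $k$ is also the difficult case in the MPC model (Karloff et al., 2010; Goodrich et al., 2011). A *fully scalable* algorithm has only $n^\delta$ words per machine, for an arbitrarily small constant δ, so a machine may be unable to store a solution. Czumaj et al. (2026) recently gave a fully scalable $O(1)$-approximation in $O(1)$ rounds. Bhore et al. (2026) obtain a bicriteria approximation with near-linear total space in doubling metrics. Neither guarantee identifies the optimal clusters.

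Perturbation resilience (Bilu & Linial, 2010; Awasthi et al., 2012) is a standard assumption under which these clusters can be identified. The closest exact algorithms are listed below. "Discrete" means that the centers come from a given finite set, and $D$ denotes the doubling dimension.

| Reference | Resilience | Input | Resources |
|---|---|---|---|
| Angelidakis et al. (2017) | $\alpha\ge2$ | any metric, discrete | polynomial time |
| Friggstad et al. (2019a) | any $\alpha>1$ | bounded $D$, discrete | time $n^{f(\alpha,D)}$ |
| Agarwal et al. (2020) | $\alpha>2+\sqrt3$ | bounded $d$ | time $O(nk^2+n\,\mathrm{polylog}\,n)$ |
| Cohen-Addad et al. (2022) | $\alpha>6.1$ | any $d$ | $O(1)$ rounds, local memory $kn^\delta$ |
| This paper | any $\alpha>1$ | bounded $D$, any $d$ | $O(1)$ rounds, local memory $n^\delta$, near-linear work |

Cohen-Addad et al. (2022) also give a fully scalable algorithm for $\alpha>6.1$, but it is only $(1+\varepsilon)$-approximate.

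The fast algorithms in the table build a tree that contains every optimal cluster and then prune it by dynamic programming. This requires widely separated clusters, which is a demanding condition. The real data sets examined by Cohen-Addad et al. (2022) have center proximity at most 1.12, and Agarwal et al. (2020) pose the reduction of α as an open question. We ask whether a large α is needed at all for fast exact clustering.

### 1.1. Our Results and Techniques

We show that it is not needed when the intrinsic dimension is bounded. We use no clustering tree. The argument has four steps.

**Every wrong center has a fixed cost.** Measure costs in units of the cheapest reassignment of one optimal cluster to the center of another. Using three explicit perturbations, we show that a solution with $k$ centers pays $\Omega(1)$ for each missing or superfluous center.

**The objective can be made local.** We truncate the objective at a scale given by the local density, in the manner of Mettu & Plaxton (2003). This gives a bounded-degree optimization problem on candidate centers. The total truncation error may be of order $k$. However, the error in comparing two solutions is only a small multiple of the number of centers in which they differ, so each wrong center still costs $\Omega(1)$.

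**One price enforces the budget, up to $O(1)$ centers.** We replace the constraint of having $k$ centers by a price per center, as in Jain & Vazirani (2001). We prove that for some price, the resilient clustering is optimal apart from a constant number of centers. At this price, a parallel local search reduces the excess cost geometrically until only $O(1)$ wrong centers remain. One global step then repairs them. The analysis builds on the partition arguments for local search of Cohen-Addad et al. (2019b) and Friggstad et al. (2019a; 2019b). The idea of first allowing $O(1)$ extra centers goes back to Li & Svensson (2016).

**Logarithmically many local steps take $O(1)$ rounds.** Everything that can influence a candidate within $c\log n$ steps lies in a box that can be computed from its coordinates and scale. We can therefore send this information to one machine without exploring a graph.

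Let $\Delta\ge2$ bound the aspect ratio, that is, the ratio of the largest to the smallest distance between input points.

**Theorem 1.1** (Exact k-means in MPC). *Fix $\alpha>1$, $D\ge1$ and $\delta\in(0,1)$. Let $P\subset\mathbb R^d$ be a set of $n$ points of doubling dimension at most $D$, with $\Delta\le 2^{n^{o(1)}}$, that is α-perturbation resilient to k-means. There is an MPC algorithm with local memory $O(n^\delta)$ that outputs the optimal k-means clustering of $P$ with probability $1-1/\mathrm{poly}(n)$. It uses $O(1)$ rounds and total space*
$$O\big(nd\log n+n(\log n)^{O(D)}\log\Delta\big).$$

**Theorem 1.2** (Exact k-means in near-linear time). *For the same inputs, with no restriction on Δ, the optimal clustering can be found sequentially with probability $1-1/\mathrm{poly}(n)$ in time $O(nd\log n+n(\log n)^{O(D)}\log\Delta)$.*

Subsets of $\mathbb R^d$ have doubling dimension $O(d)$. Theorem 1.2 therefore settles the question of Agarwal et al. (2020) for continuous k-means (see Remark A.1), and it also removes the dependence on $k$. For continuous centers, unbounded $k$ and α close to 1, we know of no earlier polynomial-time algorithm even in the plane.

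Friggstad et al. (2019a) showed that the discrete problem is hard in high dimension. A short reduction from the same starting point covers our setting (Appendix C).

**Proposition 1.3.** *There is $\alpha_0>1$ such that, unless NP = RP, no randomized polynomial-time algorithm solves all $\alpha_0$-perturbation resilient instances of unrestricted dimension.*

The hidden constants, including the number of rounds, depend on α, $D$ and δ and are very large. The results are theoretical, and we report no experiments. We do not treat k-median or discrete centers.

## 2. Preliminaries and Notation

We write $|x|$ for the Euclidean norm, $B(x,r)$ for a closed ball, $\oplus$ for symmetric difference, and $u_+=\max(u,0)$. For a finite set $S\subset\mathbb R^d$, let $\mathrm{cost}(S)=\sum_{p\in P}\mathrm{dist}^2(p,S)$. We set $\mathrm{dist}(p,\emptyset)=\infty$.

Assume $2\le k\le n$. The optimal clusters are $C_1,\dots,C_k$, with sizes $m_i$, means $c_i$ and total cost OPT. Let
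$$S^*=\{c_1,\dots,c_k\},\qquad \sigma_i=m_i^{-1/2}.$$
In an optimal clustering the means are distinct, and no point is strictly closer to another mean than to its own.

We use the definition of Cohen-Addad et al. (2022), in which the perturbed instance must again be Euclidean. A map Ψ has *distortion at most α* if, after rescaling its image, $|p-q|\le|\Psi(p)-\Psi(q)|\le\alpha|p-q|$ for all $p,q$.

**Definition 2.1.** $P$ is *α-perturbation resilient to k-means* if, for every map Ψ of distortion at most α from $P$ to a Euclidean space, $\Psi(C_1),\dots,\Psi(C_k)$ is the unique optimal k-means clustering of $\Psi(P)$.

**Constants.** Constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, may depend on α and $D$, and in MPC bounds also on δ. They are computable from these parameters, so the algorithm may use them. By polylog $n$ we mean $O((\log n)^{cD})$ for an absolute constant $c$.

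**Doubling dimension.** $P$ has doubling dimension at most $D$ if each ball of the metric space $P$ is covered by $2^D$ balls of half the radius. We use only the following consequence, for $r>0$ and $u\ge1$:
$$\text{an $r$-separated subset of $P$ in a ball of radius $ur$ has $O(u^D)$ points.}\tag{1}$$

**The MPC model.** The input is spread over machines with $O(n^\delta)$ words each. In a round, each machine computes locally and then sends and receives $O(n^\delta)$ words. A word holds a real number, and arithmetic, square roots and floors take unit time.

**Theorem 2.2** (Goodrich et al., 2011). *Sorting, prefix sums and one step of a concurrent-read PRAM can be performed by fully scalable MPC algorithms in $O(1)$ rounds and linear total space.*

**Preprocessing.** We use two steps from Appendix C.7 of Cohen-Addad et al. (2022). They take $O(1)$ rounds and $O(nd\log n)$ space and time, and succeed with probability $1-1/\mathrm{poly}(n)$.

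1. If $d$ is large, a Johnson–Lindenstrauss map of distortion $\sqrt\alpha$ reduces it to $O(\log n)$. The image has the same optimal clustering, is $\sqrt\alpha$-resilient and satisfies (1).
2. The smallest and largest distances are estimated within a factor $\mathrm{poly}(n)$.

After renaming α, and adding a zero coordinate if $d=1$, we may assume $2\le d=O(\log n)$.

## 3. Offline Algorithm for α-Perturbation Resilient Point Sets

This section describes the algorithm apart from its geometric subroutines, which appear in Section 4. The proofs are in Appendix A.

Let $\mu=\min_{i\ne j}m_i|c_i-c_j|^2$. We call $P$ *normalized* if $1\le\mu\le4$. The final algorithm tries $O(\log(n\Delta))$ scalings of $P$, one of which is normalized. In this section $P$ is resilient and normalized, so
$$|c_i-c_j|\ge\max(\sigma_i,\sigma_j)\qquad(i\neq j).\tag{2}$$

### 3.1. Structural Properties

A *radius function* assigns to each $q\in P$ a power of two $\rho(q)\in[n^{-1/2},1]$ such that
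$$|P\cap B(q,\rho(q))|\ge\rho(q)^{-2},\qquad |P\cap B(q,\rho(q)/4)|<4\rho(q)^{-2}.\tag{3}$$
For example, one can take the smallest power of two that satisfies the first condition. This is a form of the radius of Mettu & Plaxton (2003). Fix any radius function, and for $x\in\mathbb R^d$ define
$$a(x)=\min_{q\in P}\big(|x-q|+4\rho(q)\big),\qquad b(x)=\min_{q\in P}\big(|x-q|+7\rho(q)\big).$$
Both functions are 1-Lipschitz, and $\frac47b\le a\le b$. We regard $b(x)$ as the local scale at $x$. Let $\Gamma(x)=\{p\in P:|p-x|\le5b(p)\}$.

**Lemma 3.1** (Local scale). *There is a constant $K\ge1$ for which the following hold, whether or not $P$ is normalized.*

1. *$B(x,b(x))$ contains at least $49/b(x)^2$ points of $P$. For $p\in P$, we have $\rho(p)/4<b(p)\le7\rho(p)$.*
2. *For every $\ell>0$, we have $\sum_{p\in\Gamma(x):\,b(p)\ge\ell}b(p)\le K/\ell$.*
3. *Every $p\in\Gamma(x)$ has $b(p)\ge b(x)/6$. Hence $\sum_{p\in\Gamma(x)}b(p)\le6K/b(x)$.*

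**Lemma 3.2** (The optimum follows the local scale).

1. *For $q\in P$, we have $\mathrm{dist}(q,S^*)\le3.3\rho(q)$. Hence $\mathrm{dist}(x,S^*)\le a(x)$ for all $x$.*
2. *$\sigma_i/2\le b(c_i)\le6\sqrt K\sigma_i$.*
3. *For every $\ell>0$, we have $\sum_{p\in C_i:\,|p-c_i|\ge\ell}|p-c_i|\le K/\ell$.*

Resilience enters only through the next three lemmas. Their proofs respectively stretch a half-space, dilate the clusters, and twist space along a spiral. We do not assume α-center proximity, since its usual derivation uses perturbations that need not be Euclidean.

**Lemma 3.3** (Gap). *Let $p\in C_i$ and $q\in C_j$ with $i\ne j$, and let $w=|c_i-c_j|$. Then*
$$|p-c_j|^2-|p-c_i|^2\ge\tfrac12(1-1/\alpha)w^2,\qquad |p-q|\ge\tfrac12(1-1/\alpha)w.$$

**Lemma 3.4** (Quadratic growth). *There is a constant $t\in(0,1)$ such that every nonempty $S$ with $|S|\le k$ satisfies*
$$\mathrm{cost}(S)\ge\mathrm{OPT}+t\sum_i m_i\,\mathrm{dist}^2(c_i,S).$$

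Le Gouic & Paris (2018) derive an inequality of this kind from a margin condition on dilated clusters. We use the same calculation, after showing that the dilation is an allowed perturbation.

**Lemma 3.5** (Bounded radius). *For $p\in C_i$ and $j\ne i$, we have $|p-c_i|=O(|c_i-c_j|)$.*

Divide the first inequality of Lemma 3.3 by $|p-c_j|+|p-c_i|$ and apply Lemma 3.5. This gives a constant $\gamma\in(0,1/30]$ with
$$|p-c_j|-|p-c_i|\ge4\gamma|c_i-c_j|\qquad(p\in C_i,\ j\ne i).\tag{4}$$
The balls $U_i=B(c_i,\gamma\sigma_i)$ are disjoint by (2).

**Definition 3.6.** The number of *defects* of a finite set $S$ is
$$e(S)=\sum_i\big||S\cap U_i|-1\big|+\Big|S\setminus\bigcup_iU_i\Big|.$$
A set with no defects is *correct*. Note that $\big||S|-k\big|\le e(S)$.

**Lemma 3.7** (Correct sets suffice). *Let $R=\{r_1,\dots,r_k\}$ with $r_i\in U_i$. For $p\in C_i$ and $j\ne i$,*
$$|p-r_i|\le a(p),\qquad |p-r_j|-|p-r_i|\ge\gamma'\rho(p),$$
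*where $\gamma'>0$ is a constant. In particular, $R$ induces the optimal clustering, and $\mathrm{cost}(R)=\mathrm{OPT}+\sum_im_i|r_i-c_i|^2$.*

### 3.2. A Local Objective

Set $\Lambda=120K+1$ and $\theta=t\gamma^2/4$. Let $h(u,v)=u^2+\Lambda(u-v)_+^2$, and define
$$F(S)=\sum_{p\in P}h\big(\min(\mathrm{dist}(p,S),b(p)),\,a(p)\big).$$
The cap $b(p)$ hides distant centers from $p$. The penalty in $h$ prevents a solution from profiting from the cap. By Lemma 3.7, $F$ equals the k-means cost on correct sets.

**Lemma 3.8** (Every defect costs a constant). *For every finite $S\subset\mathbb R^d$,*
$$F(S)\ge\mathrm{OPT}+2\theta e(S)-\Lambda(|S|-k)_+.$$

A point can still see centers of much smaller scale than its own. Lowering the cap slightly removes them. For $\eta\in(0,1/4)$, an *η-truncation* of $F$ is a function
$$G(S)=\sum_{p\in P}h\big(\min(\mathrm{dist}(p,S),\hat b(p)),\,\hat a(p)\big),$$
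where $(1-2\eta)b(p)\le\hat b(p)\le(1-\eta)b(p)$ and $|\hat a(p)-a(p)|\le\eta b(p)$.

**Lemma 3.9** (Truncation error). *There is a constant $K'$, independent of η, such that for all finite $S$ and $Y$,*
$$\big|[F(S\oplus Y)-F(S)]-[G(S\oplus Y)-G(S)]\big|\le K'\sqrt\eta\,|Y|.$$
*Moreover $|G(S\oplus Y)-G(S)|\le K'|Y|$, and the same bound holds for any partial sum of the terms of $G$.*

We measure locality by the *scaled distance*
$$\mathrm{sd}(x,y)=\ln\Big(1+\frac{|x-y|}{\min(b(x),b(y))}\Big),$$
an analogue of the distance-ratio metric of geometric function theory. Since $b$ is 1-Lipschitz, $|\ln b(x)-\ln b(y)|\le\mathrm{sd}(x,y)$. The triangle inequality follows by taking $b(x)\le b(z)$ in
$$\Big(1+\frac{|x-y|}{b(x)}\Big)\Big(1+\frac{|y-z|}{b(y)}\Big)\ge1+\frac{|x-y|+|y-z|}{b(x)}.$$

The term of $p$ in $G$ depends only on the centers in $B(p,\hat b(p))$. On this ball $b\ge\eta b(p)$, so its sd-diameter is at most $T_\eta:=\ln(1+2/\eta)>1$. Each $U_i$ has sd-diameter less than 1, because its radius is at most $b(c_i)/15$.

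Call a finite set $V$ of *candidates* *ξ-fine* if $\mathrm{dist}(c_i,V)\le\xi\sigma_i$ for all $i$.

**Lemma 3.10** (Discretization keeps the cost of defects). *There are positive constants $\xi\le\gamma$, η and $N$ with the following property. Let $V$ be ξ-fine and let $G$ be an η-truncation. For every $S\subseteq V$ there is a correct $R\subseteq V$ with $|S\oplus R|\le Ne(S)$ and*
$$G(S)\ge G(R)+\theta e(S)-\Lambda(|S|-k)_+.$$

Call $V$ *sparse* if, for all $r>0$ and $u\ge1$, each ball of radius $ur$ contains $O(u^D)$ candidates $v$ with $b(v)\in[r,2r]$. A subset of a sparse set with bounded sd-diameter has bounded size.

Fix the constants of Lemma 3.10, a sparse ξ-fine set $V$, and an η-truncation $G$. Lemma 4.1 constructs $V$ and $G$.

The *scope* of $p$ is $V\cap B(p,\hat b(p))$. Adding up the terms that have the same scope gives
$$G(S)=\sum_A g_A(S\cap A)\qquad(S\subseteq V).$$
Each *table* $g_A$ has constant size, and each candidate lies in $O(1)$ distinct scopes. The *interaction graph* $H$ joins two candidates if they lie in a common scope. It has bounded degree.

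### 3.3. Clustering Algorithm

#### 3.3.1. Pricing the Centers

For the analysis, let $R^\circ$ minimize $G$ among the correct subsets of $V$. By Lemma 3.10,
$$G(S)\ge G(R^\circ)+\theta e(S)-\Lambda(|S|-k)_+\qquad(S\subseteq V).\tag{5}$$
For a price λ, define the *excess*
$$\Phi_\lambda(S)=G(S)-G(R^\circ)+\lambda(|S|-k).$$

The next lemma cuts the difference between two solutions into bounded pieces. The error depends only on the number of defects, although $S$ and $R^\circ$ may use different candidates in every $U_i$.

**Lemma 3.11** (Decomposition). *There is a constant $T$ such that, for every $S\subseteq V$, the set $S\oplus R^\circ$ has a partition into sets $X_l$ of sd-diameter at most $T$ with $\sum_le(R^\circ\oplus X_l)=e(S)$. Moreover, for every λ, both*
$$\sum_l\Phi_\lambda(R^\circ\oplus X_l)\qquad\text{and}\qquad\sum_l\big[\Phi_\lambda(S)-\Phi_\lambda(S\oplus X_l)\big]$$
*are within $\theta e(S)/4$ of $\Phi_\lambda(S)$.*

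A *patch* is a nonempty subset of $V$ of sd-diameter at most $T$. Let the constant $s$ bound the size of a patch.

**Lemma 3.12** (A good price exists). *There are a constant $M\ge1$ and a number $\lambda_0\in[0,\Lambda]$ such that, whenever $|\lambda-\lambda_0|\le\theta/4$,*
$$\Phi_\lambda(S)\ge\tfrac\theta2e(S)-M\qquad\text{for all }S\subseteq V.$$

#### 3.3.2. Parallel Local Search

An *$s$-move* is a nonempty set of at most $s$ candidates that is connected in $H$. Two moves *conflict* if they intersect or are joined by an edge. Let the constant $\chi(s)$ bound the number of $s$-moves that conflict with a given one, itself included.

The *gain* of a move $X$ is $\Phi_\lambda(S)-\Phi_\lambda(S\oplus X)$. It can be computed from λ and the tables whose scopes meet $X$. The gains of non-conflicting moves add.

**Algorithm 1** Parallel Local Search

1. **Input:** $V$, the tables, and a price λ. Set $S=\emptyset$.
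2. Repeat $\Theta(\log n)$ times:
   - Mark each $s$-move independently with probability $1/(2\chi(s))$.
   - Select every marked move that has positive gain and conflicts with no other marked move.
   - Replace $S$ by $S\oplus X$, where $X$ is the union of the selected moves.
3. Return $S$.

**Lemma 3.13** (Convergence). *Let $\lambda\in[0,\Lambda]$ satisfy $|\lambda-\lambda_0|\le\theta/4$. With probability $1-1/\mathrm{poly}(n)$, the output of Algorithm 1 satisfies $e(S)=O(1)$ and $G(S)\le G(R^\circ)+O(1)$.*

#### 3.3.3. Repairing the Last Defects

Given $S$, define the *value* and the *surplus* of a set $X\subseteq V$ by
$$\mathrm{val}(X)=G(S\oplus X)-G(S)+\frac{\theta}{2N}|X|,\qquad z(X)=|S\oplus X|-|S|.$$

**Algorithm 2** Repair

1. **Input:** $V$, the tables, $S$ and $k$. Let $s'$ be a sufficiently large constant.
2. For each integer $z\in[-s',s']$, list the $s'\chi(s')$ moves of smallest value among the $s'$-moves of surplus $z$. List all of them if there are fewer.
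3. Among the families of pairwise non-conflicting listed moves with total surplus $k-|S|$, find one of smallest total value. The empty family is allowed. Fail if there is no such family.
4. Return $S\oplus X$, where $X$ is the union of this family.

**Lemma 3.14** (Repair). *If $S$ satisfies the conclusion of Lemma 3.13, then Algorithm 2 returns a correct set.*

## 4. Implementation in the MPC Model

Call a procedure *efficient* if it uses $O(1)$ rounds, local memory $O(n^\delta)$, and $n\,\mathrm{polylog}\,n$ total space and work. The resource bounds in this section hold for every scaling of $P$. The lemmas are proved in Appendix B.

### 4.1. Construction of the Local Objective

The candidates are averages of boundedly many nearby points of a net of $P$.

**Lemma 4.1.** *An efficient procedure computes a radius function, a sparse set $V$ of $O(n\log n)$ candidates, and the tables of an η-truncation. If $P$ is normalized, then $V$ is ξ-fine with probability $1-1/\mathrm{poly}(n)$.*

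### 4.2. Local Search and Assignment in MPC

**Lemma 4.2.** *Algorithms 1 and 2 can be run efficiently on the output of Lemma 4.1.*

**Lemma 4.3.** *Given $R\subseteq V$, an efficient procedure either fails or assigns every point of $P$ to a member of $R$. If $P$ is normalized and $R$ is correct, it produces the optimal clustering.*

### 4.3. Final MPC k-Means Algorithm

**Algorithm 3** Exact k-Means

1. Preprocess $P$ as in Section 2. Rescale it so that all distances lie in $[1,\Delta']$, where $\Delta'=\Delta\,\mathrm{poly}(n)$.
2. In parallel, for each integer $j$ with $|j|=O(\log(n\Delta))$ and each multiple $\lambda\in[0,\Lambda]$ of $\theta/4$:
   - Apply Lemma 4.1 to $2^jP$.
   - Run Algorithm 1 with price λ, and then Algorithm 2.
   - Assign the points using Lemma 4.3.
3. Among the runs that did not fail, return the partition with the smallest k-means cost on $P$.

*Proof of Theorems 1.1 and 1.2.* After Step 1 we have $\mu\le n\Delta'^2$. Lemma 3.5 is invariant under scaling. For $p\in C_i$ and $q\in C_j$ it gives $1\le|p-q|=O(|c_i-c_j|)$, so $\mu=\Omega(1)$. Doubling the coordinates multiplies μ by 4. Hence one of the sets $2^jP$ is normalized.

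For this scaling, one of the prices is within $\theta/4$ of $\lambda_0$. By Lemmas 4.1, 3.13, 3.14 and 4.3, that run returns the optimal clustering with probability $1-1/\mathrm{poly}(n)$. Every run that does not fail returns a partition into at most $k$ parts. Step 3 therefore selects the optimum.

The costs in Step 3 are computed by sorting and summing. There are $O(\log(n\Delta))$ runs, and each is efficient by Lemmas 4.1–4.3. Adding the preprocessing gives Theorem 1.1. Executing the runs one after another on a single processor gives Theorem 1.2. □

## References

Agarwal, P. K., Chang, H.-C., Munagala, K., Taylor, E., and Welzl, E. Clustering under perturbation stability in near-linear time. *FSTTCS*, 2020. arXiv:2009.14358.

Angelidakis, H., Makarychev, K., and Makarychev, Y. Algorithms for stable and perturbation-resilient problems. *STOC*, 2017.

Awasthi, P., Blum, A., and Sheffet, O. Center-based clustering under perturbation stability. *Information Processing Letters*, 2012.

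Bhore, S., Filtser, A., Oh, E., Shin, H., and Singh, H. Geometric hashing in MPC with applications to clustering and stochastic embeddings. arXiv:2610.21371, 2026.

Bilu, Y. and Linial, N. Are stable instances easy? *ICS*, 2010.

Calinescu, G., Karloff, H., and Rabani, Y. Approximation algorithms for the 0-extension problem. *SODA*, 2001.

Chan, T. M. Approximate nearest neighbor queries revisited. *Discrete & Computational Geometry*, 1998.

Cohen-Addad, V., Feldmann, A. E., and Saulpic, D. Near-linear time approximation schemes for clustering in doubling metrics. *FOCS*, 2019a.

Cohen-Addad, V., Klein, P. N., and Mathieu, C. Local search yields approximation schemes for k-means and k-median in Euclidean and minor-free metrics. *SIAM J. Comput.*, 2019b.

Cohen-Addad, V., Mirrokni, V., and Zhong, P. Massively parallel k-means clustering for perturbation resilient instances. *ICML*, 2022.

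Czumaj, A., Gao, G., Jiang, S. H.-C., Krauthgamer, R., and Veselý, P. Fully-scalable MPC algorithms for clustering in high dimension. *ICALP*, 2024.

Czumaj, A., Jiang, S. H.-C., Jin, Y., Lou, J., and Wang, W. Fully scalable MPC algorithms for Euclidean clustering: constant approximation in constant rounds. arXiv:2604.00954, 2026.

Friggstad, Z., Khodamoradi, K., and Salavatipour, M. R. Exact algorithms and lower bounds for stable instances of Euclidean k-means. *SODA*, 2019a. arXiv:1807.05443.

Friggstad, Z., Rezapour, M., and Salavatipour, M. R. Local search yields a PTAS for k-means in doubling metrics. *SIAM J. Comput.*, 2019b.

Goodrich, M. T., Sitchinava, N., and Zhang, Q. Sorting, searching, and simulation in the MapReduce framework. *ISAAC*, 2011.

Inaba, M., Katoh, N., and Imai, H. Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering. *SoCG*, 1994.

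Jain, K. and Vazirani, V. V. Approximation algorithms for metric facility location and k-median problems using the primal-dual schema and Lagrangian relaxation. *J. ACM*, 2001.

Karloff, H., Suri, S., and Vassilvitskii, S. A model of computation for MapReduce. *SODA*, 2010.

Le Gouic, T. and Paris, Q. A notion of stability for k-means clustering. arXiv:1801.09419, 2018.

Li, S. and Svensson, O. Approximating k-median via pseudo-approximation. *SIAM J. Comput.*, 2016.

Luby, M. A simple parallel algorithm for the maximal independent set problem. *SIAM J. Comput.*, 1986.

Mahajan, M., Nimbhorkar, P., and Varadarajan, K. The planar k-means problem is NP-hard. *Theoretical Computer Science*, 2012.

Mettu, R. R. and Plaxton, C. G. The online median problem. *SIAM J. Comput.*, 2003.

Paradise, O. Smooth and strong PCPs. *ITCS*, 2020.

## A. Missing Details of Section 3

### A.1. Proof of Lemma 3.1

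*Part 1.* Let $q$ attain the minimum in $b(x)$. Then $B(q,\rho(q))\subseteq B(x,b(x))$ and $\rho(q)\le b(x)/7$, so (3) gives the first claim. Taking $q=p$ in the definition gives $b(p)\le7\rho(p)$. If $b(p)\le\rho(p)/4$, the first claim contradicts the second inequality of (3).

*Part 2.* The points $p\in\Gamma(x)$ with $b(p)\in[r,2r)$ lie in $B(x,10r)$. By (1), a maximal $(r/28)$-separated subset of them has $O(1)$ members. Each member $p$ has $\rho(p)\ge r/7$. By (3), the ball $B(p,r/28)$ therefore contains at most $196/r^2$ points. So this range of $b(p)$ contributes $O(1/r)$ to the sum. Add these bounds over $r=\ell,2\ell,4\ell,\dots$.

*Part 3.* We have $b(x)\le b(p)+|p-x|\le6b(p)$. Apply Part 2 with $\ell=b(x)/6$. □

### A.2. Proof of Lemma 3.2

*Part 1.* We first show that adding one center $x\notin S^*$ to $S^*$ saves at most μ. Let $i,j$ attain μ, and delete $c_i$ from $S^*\cup\{x\}$. Only points of $C_i$ are affected. Each loses at most the nonnegative amount $|p-c_j|^2-|p-c_i|^2$, and these amounts sum to μ. Since $k$ centers remain,
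$$\mathrm{OPT}\le\mathrm{cost}(S^*\cup\{x\})+\mu.$$

Now suppose $\mathrm{dist}(q,S^*)=u\rho(q)$ with $u\ge2$. By (3), adding $q$ saves at least $(u-1)^2-1$ on the points of $B(q,\rho(q))$. As $\mu\le4$, we get $u\le1+\sqrt5<3.3$.

*Part 3.* By Part 1, every $p\in C_i$ has $|p-c_i|\le b(p)$. In particular $C_i\subseteq\Gamma(c_i)$. Apply Lemma 3.1(2).

*Part 2.* Lemma 3.1(3) gives $m_ib(c_i)/6\le6K/b(c_i)$, which is the upper bound. If $b(c_i)<\sigma_i/2$, then by (2) all points of $P$ in $B(c_i,b(c_i))$ belong to $C_i$. By Lemma 3.1(1) there are more than $m_i$ of them, a contradiction. □

### A.3. Proof of Lemma 3.3

Let $\nu=(c_i-c_j)/w$ and
$$f(x)=\Big\langle x-\frac{c_i+c_j}2,\nu\Big\rangle=\frac{|x-c_j|^2-|x-c_i|^2}{2w}.$$
Then $f\ge0$ on $C_i$ and $f\le0$ on $C_j$.

The map $\Psi(x)=x+(\alpha-1)f(x)_+\nu$ has distortion at most α. It fixes $C_j$ and moves the mean of $C_i$ by $(\alpha-1)(w/2)\nu$. The bisector of the two new means is thus the hyperplane $f=(\alpha-1)w/4$. The clustering remains optimal, so
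$$\alpha f(p)=f(\Psi(p))\ge(\alpha-1)w/4.$$
This is the first inequality. By symmetry $-f(q)\ge(1-1/\alpha)w/4$. The second inequality follows from $|p-q|\ge f(p)-f(q)$. □

### A.4. Proof of Lemma 3.4

Let $c(p)$ be the mean of the optimal cluster of $p$, and let $x_p=p-c(p)$. By Lemma 3.3, the map $p\mapsto x_p$ is Lipschitz on $P$ with constant $L=1+2\alpha/(\alpha-1)$. Put $\tau=\frac{\alpha-1}{(\alpha+1)L}$. Then $\Psi(p)=p+\tau x_p$ has distortion at most $\frac{1+\tau L}{1-\tau L}=\alpha$. It leaves the cluster means unchanged.

Let $f(p)$ be a point of $S$ nearest to $p$, and let $y_p=f(p)-c(p)$. Assigning each $\Psi(p)$ to $f(p)$ cannot beat the optimum of $\Psi(P)$. Hence
$$\sum_p|(1+\tau)x_p-y_p|^2\ge\sum_p|(1+\tau)x_p|^2,$$
that is, $2\sum_p\langle x_p,y_p\rangle\le\frac1{1+\tau}\sum_p|y_p|^2$. It follows that
$$\mathrm{cost}(S)-\mathrm{OPT}=\sum_p\big(|y_p|^2-2\langle x_p,y_p\rangle\big)\ge\frac\tau{1+\tau}\sum_p|y_p|^2.$$
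Since $|y_p|\ge\mathrm{dist}(c(p),S)$, we can take $t=\tau/(1+\tau)$. □

### A.5. Proof of Lemma 3.5

Translate so that $c_i=0$. Let $w=|c_j|$, $\ell=|p|$ and $A=32K$. Suppose for contradiction that $\ln\frac{\ell}{Aw}\ge\frac{\pi}{\sqrt\alpha-1}$.

Choose a plane through $0$, $c_j$ and $p$. Let $O_\varphi$ rotate this plane by the angle φ and fix its orthogonal complement. Choose $\varphi_0\in[-\pi,\pi]$ with $O_{\varphi_0}c_j=(w/\ell)p$. Let $\varphi(r)$ equal $\varphi_0$ for $r\le Aw$, equal 0 for $r\ge\ell$, and be linear in $\ln r$ in between. Define
$$\Psi(x)=O_{\varphi(|x|)}x.$$
This map is continuous and piecewise smooth. Its derivative has norm at most $1+|x|\,|\varphi'(|x|)|\le\sqrt\alpha$. Its inverse has the same form with $-\varphi$. Thus Ψ has distortion at most α. Also $\Psi(p)=p$.

Let $l\in\{i,j\}$. If $x\in C_l$ and $|x|>Aw$, then $|x-c_l|\ge|x|/2$. By Lemma 3.2(3) and (2), the distance from the mean of $\Psi(C_l)$ to $O_{\varphi_0}c_l$ is at most
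$$\frac2{m_l}\sum_{x\in C_l:\,|x|>Aw}|x|\le4\sigma_l^2\cdot\frac{2K}{Aw}\le\frac w4.$$
So $\Psi(p)$ is at distance at least $\ell-w/4$ from the mean of $\Psi(C_i)$, and at most $\ell-3w/4$ from the mean of $\Psi(C_j)$. The clustering is then not optimal for $\Psi(P)$, a contradiction. □

**Remark A.1.** Agarwal et al. (2020) allow arbitrary perturbations of the distance function on $\mathbb R^d$. For fixed $d\ge2$, their assumption gives everything we use. No dimension reduction is needed, and the maps in A.3 and A.5 are bijections of $\mathbb R^d$ of distortion at most α. The map in A.4 extends to such a bijection, by Kirszbraun's theorem applied to $p\mapsto\tau x_p$. Pulling back the Euclidean distance along these bijections and rescaling gives perturbations in their sense.

### A.6. Proof of Lemma 3.7

Let $w=|c_i-c_j|$. By (2) and (4), $|p-r_j|-|p-r_i|\ge2\gamma w$. By Lemmas 3.1(1), 3.2(2) and 3.5,
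$$\rho(p)/4<b(p)\le|p-c_i|+b(c_i)=O(w).$$
This proves the second inequality. So $r_i$ is the center nearest to $p$, and the formula for the cost follows.

For any $q\in C_l$ we have $\sigma_l\le2b(c_l)\le2(3.3+7)\rho(q)$. Hence
$$\mathrm{dist}(q,R)\le(3.3+20.6\gamma)\rho(q)\le4\rho(q).$$
By the definition of $a$, this gives $|p-r_i|=\mathrm{dist}(p,R)\le a(p)$. □

### A.7. Proof of Lemma 3.8

Let $\mathrm{miss}(S)$ be the number of balls $U_i$ that are disjoint from $S$. Then $e(S)=|S|-k+2\,\mathrm{miss}(S)$.

*Adding centers.* Suppose that $\mathrm{dist}(p,S)>b(p)$ for some $p\in P$. Let $q$ attain the minimum in $b(p)$, and write $\rho=\rho(q)$. Then $\mathrm{dist}(q,S)>7\rho$ and $b(q)\ge b(p)-|p-q|=7\rho$.

Add the optimal center nearest to $q$. For each $y\in P\cap B(q,\rho)$, the capped distance falls from at least $6\rho$ to at most $5\rho$, and $a(y)\le5\rho$. The term of $y$ therefore falls by at least $\Lambda\rho^2$. No term increases, so by (3) the value of $F$ falls by at least Λ.

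Repeat this step as long as possible, say $u$ times. We obtain $S_1\supseteq S$ with $\mathrm{dist}(p,S_1)\le b(p)$ for all $p\in P$. Thus
$$F(S)\ge F(S_1)+\Lambda u\ge\mathrm{cost}(S_1)+\Lambda u.$$

*Deleting centers.* Group the points of $S_1$ by their nearest optimal center. From each nonempty group keep a point closest to that center. This gives $S_0\subseteq S_1$ with $|S_0|\le k$ and
$$\mathrm{dist}(x,S_0)\le2\,\mathrm{dist}(x,S^*)\le2b(x)\qquad(x\in S_1).$$
Each $p\in P$ has some $x\in S_1$ within distance $b(p)$, and then $b(x)\le2b(p)$. Hence $\mathrm{dist}(p,S_0)\le5b(p)$.

Consequently, inserting $x\in S_1$ into any superset of $S_0$ helps only points $p\in\Gamma(x)$. It lowers the distance of such a point by at most $2b(x)$, and its squared distance by at most $20b(x)b(p)$. By Lemma 3.1(3), the cost falls by at most $120K=\Lambda-1$.

Choose $S_2$ with $S_0\subseteq S_2\subseteq S_1$ and $|S_2|=\min(k,|S_1|)$. Then
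$$\mathrm{cost}(S_1)\ge\mathrm{cost}(S_2)-(\Lambda-1)\big((|S|-k)_++u\big).$$

*Conclusion.* We have $\mathrm{miss}(S_2)\ge\mathrm{miss}(S)-u$. Lemma 3.4 therefore gives
$$\mathrm{cost}(S_2)\ge\mathrm{OPT}+4\theta\,(\mathrm{miss}(S)-u).$$
Combining these bounds and using $4\theta\le1$, we get
$$F(S)\ge\mathrm{OPT}+4\theta\,\mathrm{miss}(S)-(\Lambda-1)(|S|-k)_+.$$
Finally, substitute $2\,\mathrm{miss}(S)\ge e(S)-(|S|-k)_+$. □

### A.8. Proof of Lemma 3.9

By changing one center at a time, it suffices to consider the insertion of a single point $x$. Only points $p$ with $|p-x|<b(p)$ are affected, and they lie in $\Gamma(x)$. On the relevant range, $h$ is $O(b(p))$-Lipschitz in both arguments.

In both $F$ and $G$, the insertion lowers the capped distance of $p$ by at most $b(p)-|p-x|\le b(x)$. The term of $p$ thus changes by $O(b(x)b(p))$. By Lemma 3.1(3) these bounds sum to $O(1)$. This proves the second assertion, also for partial sums.

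For the first assertion we split the points into two classes.

- The points with $b(p)\ge b(x)/\sqrt\eta$ contribute $O(\sqrt\eta)$ to each of the two changes, by Lemma 3.1(2).
- For any other point $p$, its terms in $F$ and $G$ differ on every set by $O(\eta b(p)^2)=O(\sqrt\eta\,b(x)b(p))$. These bounds sum to $O(\sqrt\eta)$ by Lemma 3.1(3). □

### A.9. Proof of Lemma 3.10

We begin with two observations. Choose $\eta_0\in(0,1/4)$ with $2K'\sqrt{\eta_0}\le\theta/3$, and let $T_0=T_{\eta_0}$.

First, suppose that two sets $Z,Z'$ agree on all points within scaled distance $T_0$ of $Y$. Flipping $Y$ changes an $\eta_0$-truncation by the same amount in both. By Lemma 3.9,
$$\big|[F(Z\oplus Y)-F(Z)]-[F(Z'\oplus Y)-F(Z')]\big|\le\theta|Y|/3.\tag{6}$$

Second, for any $x$, the number of optimal centers within scaled distance $T_0+1$ of $x$ is at most a constant $N_1$. Indeed, by Lemma 3.2(2) each such center has $\sigma_i=\Theta(b(x))$. By Lemma 3.2(3), its cluster contains a point within distance $\sqrt K\sigma_i$ of $c_i$. These points lie within $O(b(x))$ of $x$, and they are $\Omega(b(x))$-separated by (2) and Lemma 3.3. Now apply (1).

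Set $N=2N_1+1$. Choose $\xi\le\gamma$ with $\xi^2N_1\le\theta/3$, and $\eta\in(0,1/4)$ with $K'\sqrt\eta N\le\theta/3$.

Given $S\subseteq V$, form a correct set $R_0$ as follows. Take one point of $S$ in each $U_i$ that meets $S$, and take $c_i$ for the other indices. Let $Y=S\oplus R_0$, so that $|Y|=e(S)$. Let $I$ be the set of indices $i$ for which $U_i$ has a point within scaled distance $T_0$ of $Y$. Then $|I|\le N_1e(S)$.

Define two more correct sets:

- $R_1$ agrees with $R_0$ on the indices in $I$ and with $S^*$ on the others.
- $R_2$ agrees with $S^*$ on the indices in $I$ and with $R_0$ on the others.

The cost formula of Lemma 3.7 gives $F(R_1)+F(R_2)=F(R_0)+\mathrm{OPT}$. The set $R_1\oplus Y$ has as many points as $S$ in each $U_i$, and also outside their union. It therefore has the same size and the same number of defects as $S$. Apply (6) to $R_0$ and $R_1$, and then Lemma 3.8 to $R_1\oplus Y$:
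$$\begin{aligned}F(S)&\ge F(R_0)+F(R_1\oplus Y)-F(R_1)-\tfrac13\theta e(S)\\&\ge F(R_2)+\tfrac53\theta e(S)-\Lambda(|S|-k)_+.\end{aligned}$$

Obtain $R$ from $R_2$ by replacing each $c_i$, $i\in I$, with a candidate within distance $\xi\sigma_i$. The other points of $R_2$ belong to $S$, so $R$ is a correct subset of $V$. We have
$$F(R)\le F(R_2)+\xi^2|I|\le F(R_2)+\theta e(S)/3,\qquad|S\oplus R|\le|Y|+2|I|\le Ne(S).$$
By Lemma 3.9, replacing $F(S)-F(R)$ with $G(S)-G(R)$ loses at most another $\theta e(S)/3$. □

### A.10. Proof of Lemma 3.11

We first construct a random partition for the scaled distance.

**Lemma A.2.** *For all constants $T'>0$ and $\beta>0$, there is a random partition of $V$ into blocks of sd-diameter $O(1)$ that splits any given subset of sd-diameter at most $T'$ with probability at most β.*

*Proof.* Cut the real line into intervals of length $L=2T'/\beta$ with a uniformly random offset. Group the candidates by the interval that contains $\ln b(v)$. A set $A$ of sd-diameter at most $T'$ is split with probability at most $\beta/2$.

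Consider a group, and suppose that $b\in[r,e^Lr]$ on it. If $A$ lies in this group, its Euclidean diameter is at most $e^{T'+L}r$. We partition the group by the method of Calinescu et al. (2001). For a large constant $u$, choose a radius uniformly in $[ur,2ur]$ and a random order of the group. Assign each point to the first point of the order that is within this radius.

By sparsity, only $O(u^D)$ points can reach $A$, with an implied constant independent of $u$. If $A$ is split, then the first point that reaches $A$ does not reach all of it. For this to be the $l$-th nearest point to $A$, two independent events must occur. That point must precede the $l-1$ nearer ones, and the radius must fall in an interval of length at most $e^{T'+L}r$. So $A$ is split with probability at most
$$\frac{e^{T'+L}}u\sum_{l\le O(u^D)}\frac1l,$$
which is at most $\beta/2$ for large $u$. The blocks have sd-diameter at most $\ln(1+4u)$. □

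*Proof of Lemma 3.11.* Partition $V$ into *sites*: the sets $V\cap U_i$, and one singleton for each remaining candidate. A site is *defective* if $S$ and $R^\circ$ have different numbers of points in it. The absolute differences sum to $e(S)$. Sites have constant size, so only $O(e(S))$ scopes meet a defective site.

Apply Lemma A.2 with $T'=T_\eta+2$ and a small constant β. Then move each site to the block of one fixed member of that site. The new blocks are unions of sites and have sd-diameter at most a constant $T$. Each scope is split with probability at most β.

Let the sets $X_l$ be the nonempty intersections of the blocks with $S\oplus R^\circ$. Since no site is split, $\sum_le(R^\circ\oplus X_l)=e(S)$. In both sums of the lemma, the terms involving λ add up to exactly $\lambda(|S|-k)$. It remains to bound the error contributed by each table $g_A$. There are three cases.

1. *$A$ lies in one block.* At most one $X_l$ affects the table, so there is no error.

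2. *$A$ meets no defective site.* Let $p\in C_i$ have scope $A$. Let $Z$ be any of the sets $S$, $R^\circ$, $S\oplus X_l$ and $R^\circ\oplus X_l$. On each site, $Z$ agrees with $S$ or with $R^\circ$. Let $Z'$ agree with $Z$ on the sites that meet $A$, and with $R^\circ$ elsewhere. Then $Z'$ is correct, and the term of $p$ has the same value on $Z$ and $Z'$. By Lemma 3.7, this value is determined by $Z'\cap U_i$. So on all the sets $Z$, the term of $p$ is a function of a single site. That site lies in one block, and again there is no error.

3. *Neither case applies.* At most $|A|=O(1)$ blocks meet $A$, so the error is $O(1)$ by Lemma 3.9.

The expected total absolute error of the two sums is thus $O(\beta e(S))$, with an implied constant independent of β. Choose β so that this is at most $\theta e(S)/4$. Then fix a partition whose error is at most its expectation. □

### A.11. Proof of Lemma 3.12

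Call a patch $X$ *λ-cheap* if $\Phi_\lambda(R^\circ\oplus X)<\theta e(R^\circ\oplus X)$. In this proof, the surplus of $X$ is $|R^\circ\oplus X|-k$, an integer in $[-s,s]$. By (5):

- A patch of surplus zero is never cheap.
- A patch of positive surplus is not Λ-cheap.
- A patch of negative surplus is not 0-cheap.

Call two patches *distant* if their scaled distance exceeds $T_\eta$. Distant patches meet no common scope and no common site. So when pairwise distant patches are applied to $R^\circ$, their excesses, defects and surpluses add. By sparsity, a given patch fails to be distant from at most $N_2=O(1)$ patches.

Let $I_+$ be the set of real λ for which at least $2s^2N_2$ patches of positive surplus are λ-cheap. Define $I_-$ in the same way for negative surplus. Both sets are open, since there are finitely many patches and the defining inequality is strict.

We claim that $I_+\cap I_-=\emptyset$. Suppose λ lies in both. Then there are $z,z'\in\{1,\dots,s\}$ such that at least $2sN_2$ cheap patches have surplus $z$, and at least $2sN_2$ have surplus $-z'$. Greedily choose $z'$ patches of the first kind and $z$ of the second kind, pairwise distant. This is possible because the earlier choices always exclude fewer than $2sN_2$ patches. Applying all of them to $R^\circ$ gives a set $S$ with $|S|=k$ and $G(S)-G(R^\circ)<\theta e(S)$. This contradicts (5).

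Now $0\notin I_-$ and $\Lambda\notin I_+$. Since $[0,\Lambda]$ is connected, some $\lambda_0\in[0,\Lambda]$ lies in neither set. Fewer than $4s^2N_2$ patches are $\lambda_0$-cheap. By Lemma 3.9, each of them satisfies
$$\Phi_{\lambda_0}(R^\circ\oplus X)\ge\theta e(R^\circ\oplus X)-(K'+\Lambda+\theta)s.$$

Let $M=4s^3N_2(K'+\Lambda+\theta)$. For any $S\subseteq V$, Lemma 3.11 gives
$$\Phi_{\lambda_0}(S)\ge\sum_l\Phi_{\lambda_0}(R^\circ\oplus X_l)-\tfrac14\theta e(S)\ge\tfrac34\theta e(S)-M.$$
Since $\big||S|-k\big|\le e(S)$, changing the price by at most $\theta/4$ changes the left side by at most $\theta e(S)/4$. □

### A.12. Proof of Lemma 3.13

For the current set $S$, let $W=\Phi_\lambda(S)+M$. By Lemma 3.12, $W\ge\theta e(S)/2\ge0$. The algorithm never increases $W$. Initially $W\le G(\emptyset)+M=O(n)$, because $b(p)\le7$.

Split the patches $X_l$ of Lemma 3.11 into their connected components in $H$. These are distinct $s$-moves, and their gains sum to at least
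$$\Phi_\lambda(S)-\theta e(S)/4\ge W/2-M.$$
If $W\ge4M$, the positive gains of all $s$-moves therefore sum to at least $W/4$. Each move of positive gain is selected with probability at least $1/(4\chi(s))$, and the gains of the selected moves add.

It follows that each step multiplies the expectation of $W\cdot\mathbf 1[W\ge4M]$ by at most $1-1/(16\chi(s))$. By Markov's inequality, $W<4M$ after $O(\log n)$ steps with probability $1-1/\mathrm{poly}(n)$. In that case $e(S)\le8M/\theta$ and $G(S)-G(R^\circ)\le3M+\Lambda e(S)$. □

### A.13. Proof of Lemma 3.14

Call $X\subseteq V$ *feasible* if $|S\oplus X|=k$. A *minimizer* is a feasible set of smallest value, with no restriction on its size.

*Every minimizer gives a correct set.* Let $X$ be feasible and let $e=e(S\oplus X)$. Lemma 3.10, applied to $S\oplus X$, gives a correct $R$ with $G(R)\le G(S\oplus X)-\theta e$ and $|S\oplus R|\le|X|+Ne$. So $S\oplus R$ is feasible and has value at most $\mathrm{val}(X)-\theta e/2$. If $X$ is a minimizer, then $e=0$.

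*Every minimizer has bounded size.* Lemma 3.10, applied to $S$, gives a feasible set of value at most $\Lambda e(S)=O(1)$. By (5), every feasible $X$ has $G(S\oplus X)\ge G(R^\circ)\ge G(S)-O(1)$. Hence a minimizer satisfies $\frac\theta{2N}|X|=O(1)$. Let $s'$ be the resulting bound on $|X|$.

*Some minimizer uses only listed moves.* The components of a minimizer in $H$ are at most $s'$ pairwise non-conflicting $s'$-moves. Values and surpluses add over such moves. Choose a minimizer with as few unlisted components as possible, and suppose that it has one.

The list for the surplus of that component is full. The other components conflict with fewer than $s'\chi(s')$ moves, so some move on this list conflicts with none of them. Replacing the unlisted component by this move preserves feasibility and does not increase the value. The result is a minimizer with fewer unlisted components, a contradiction.

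Every family considered by Algorithm 2 has a feasible union. The algorithm therefore finds a minimizer. □

## B. Missing Details of Section 4

### B.1. Geometric Primitives

We use the diagonal shifts of Chan (1998). Czumaj et al. (2024) use related hashing schemes for aggregation in MPC.

**Homes.** For $r>0$, consider the $d+1$ grids of side $4(d+1)r$ shifted by $4ir(1,\dots,1)$, for $i=0,\dots,d$. We call them the *$r$-grids*. In each coordinate, a ball of radius $r$ meets a boundary of at most one of these grids. Hence one of the grids has a cell that contains the whole ball. The *$r$-home* of $x$ is the first cell that contains $B(x,r)$. Cells have diameter $O(d^{3/2}r)$. Two points whose homes are different cells of the same grid are at distance at least $r$.

**Range reporting.** Suppose that each cell of the $r$-grids contains polylog $n$ points of a set $Y$. Send each point of $Y$ to its $d+1$ cells, and let each query point read the list of its home. In this way $n\,\mathrm{polylog}\,n$ query points efficiently learn all points of $Y$ within distance $r$.

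**Summaries.** To summarize a set at *resolution* $r$, group its points by their $r'$-homes, where $r'=r/(4(d+1)\sqrt d)$. Each group has diameter at most $r$. Keep one representative of each group, together with any required count or minimum.

The representatives that belong to one grid are $r'$-separated. For a summary of $P$, (1) and $d=O(\log n)$ show that a ball of radius $ur$ contains $u^D\,\mathrm{polylog}\,n$ representatives. Range reporting on the representatives is therefore efficient for every radius $O(r\log n)$.

### B.2. Proof of Lemma 4.1

A *level* is an integer $j$ with $n^{-1/2}/4\le2^j\le6\sqrt K$. The $O(\log n)$ levels are processed in parallel.

**Radii.** Summarize $P$ at resolution $2^j/4$. Let $n_j(q)$ be the total count of the representatives within distance $\frac342^j$ of $q$. Then
$$|P\cap B(q,2^{j-1})|\le n_j(q)\le|P\cap B(q,2^j)|.$$
Let $\rho(q)$ be the smallest $2^j$ with $n_j(q)\ge4^{-j}$. It lies in $[n^{-1/2},1]$. The first condition of (3) is immediate, and the second follows from the failure of level $j-1$.

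**Estimates of $a$ and $b$.** Fix constants $u,\varepsilon>0$. Summarize $P$ at resolution $\varepsilon2^j$, keeping the minimum of ρ in each group. From the representatives within distance $(u+\varepsilon)2^j$ of a point $x$, we obtain $\min(a(x),u2^j)$ and $\min(b(x),u2^j)$ with additive error at most $\varepsilon2^j$.

For $p\in P$, take $2^j=\rho(p)$, $u=7$ and $\varepsilon=\eta/40$. By Lemma 3.1(1), this gives estimates $\tilde a,\tilde b$ of $a(p),b(p)$ with error at most $\eta b(p)/10$. Then $\hat a(p)=\tilde a$ and $\hat b(p)=(1-3\eta/2)\tilde b$ define an η-truncation.

**Nets.** Let $r_j=\xi2^j/(36\sqrt K)$. Summarize $P$ at resolution $r_j$, and join representatives at distance at most $r_j$. Run $O(\log n)$ steps of the maximal independent set algorithm of Luby (1986) on this graph.

The outcome at a representative depends only on the representatives within distance $O(r_j\log n)$ and on their random bits. It can thus be computed after one range query. The resulting *net* is always $r_j$-separated. With probability $1-1/\mathrm{poly}(n)$ it is maximal, and then every point of $P$ is within $2r_j$ of it.

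**Candidates.** Let $L_0=6K/\xi$, $J=\lceil(3L_0/\xi)^2\rceil$ and $L=8L_0+4$. Form all averages of $J$ net points of level $j$, with repetition allowed, whose pairwise distances are at most $L2^j$. By (1), each net point takes part in $O(1)$ averages. They are found by range reporting.

Filter the averages $v$ using estimates of $b(v)$. Keep all those with $b(v)\in[2^{j-1},2^{j+2}]$, and discard all those with $b(v)\notin[2^{j-2},2^{j+3}]$. Let $V_j$ be the set kept, and let $V=\bigcup_jV_j$. Remove duplicates, and let each candidate remember one level that produced it.

Clearly $|V|=O(n\log n)$. By (1), a ball of radius $u2^j$ with $u\ge1$ contains $O(u^D)$ points of $V_j$. The candidates with $b(v)\in[r,2r]$ come from $O(1)$ levels, each with $2^j=\Theta(r)$. So $V$ is sparse.

**Fineness.** Let $P$ be normalized, and fix $i$. By Lemma 3.2(2), there is a level $j$ with $2^j\le b(c_i)<2^{j+1}$. Let $C'=\{p\in C_i:|p-c_i|<L_0\sigma_i\}$. By Lemma 3.2(3),
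$$\sum_{p\in C_i\setminus C'}|p-c_i|\le\frac{K}{L_0\sigma_i}=\frac{\xi m_i\sigma_i}6.$$
Hence $|C'|\ge m_i/2$, and the mean of $C'$ is within $\xi\sigma_i/3$ of $c_i$.

As observed by Inaba et al. (1994), the average of $J$ independent uniform points of $C'$ has expected squared distance at most $(L_0\sigma_i)^2/J$ from this mean. So some $J$ points of $C'$ have an average within $\xi\sigma_i/3$ of the mean. Moving them to their nearest net points moves the average by at most $2r_j\le\xi\sigma_i/3$.

Since $\sigma_i<2^{j+2}$, these net points have pairwise distances at most $L2^j$. Their average $v$ satisfies $|v-c_i|\le\xi\sigma_i<2^{j-1}$. Thus $b(v)\in[2^{j-1},2^{j+2}]$, and $v$ is kept.

**Tables.** A candidate in the scope of $p$ has $b(v)\in[\eta b(p),2b(p)]$. So $p$ finds its scope by range reporting on $O(1)$ of the sets $V_j$, each with radius $O(2^j)$. It then evaluates its term on all subsets of its scope. Sorting by scope and summing gives the tables and the graph $H$. □

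### B.3. Proof of Lemma 4.2

Each candidate stores its coordinates, its level, its $O(1)$ tables, and whether it belongs to $S$. The random bits of a move are drawn in advance and stored at the first candidate of the move. This takes $O(\log n)$ words per candidate.

One step of Algorithm 1 updates a candidate using only data within $O(1)$ hops in $H$. A neighbor of a candidate of level $j$ has level $j\pm O(1)$ and lies within distance $O(2^j)$. So there is a constant $c$ with the following property. The state of a level-$j$ candidate $v$ after $m\ge1$ further steps depends only on the candidates in $B(v,2^{j+cm})$ whose levels lie in $[j-cm,j+cm]$.

We perform $m$ steps at once. For each level $j$, send every candidate with level in $[j-cm,j+cm]$ to its $d+1$ cells in the $2^{j+cm}$-grids. By the packing bound for the sets $V_j$, a cell receives
$$O\big(m\,(d^{3/2}2^{2cm})^D\big)$$
candidates. This is $O(n^{\delta/2})$ for a suitable $m=\Theta(\log n)$.

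Sort the cells onto machines and simulate $m$ steps inside each cell. A level-$j$ candidate takes its new state from its home for level $j$, which contains everything on which that state depends. Each candidate is copied $O(d\log n)$ times, so the total space and work are $n\,\mathrm{polylog}\,n$. A constant number of these phases completes Algorithm 1.

In Algorithm 2, each candidate learns its $O(1)$-hop neighborhood in $O(1)$ rounds. It evaluates the $O(1)$ moves in which it is the first candidate. Sorting by surplus and value gives the lists. The lists have constant total size, so one machine can find the best family. □

### B.4. Proof of Lemma 4.3

We first show that $V$ satisfies (1) up to a factor $O(\log n)$. Consider an $r$-separated subset of $V$ in a ball of radius $ur$.

- Its members from levels with $L2^j\le r/3$ lie within $r/3$ of points of $P$. Those points are $(r/3)$-separated, so there are $O(u^D)$ of them.
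- Every other level has $2^j=\Omega(r)$ and contributes $O(u^D)$ members, by the packing bound for $V_j$.

Hence range reporting on summaries of any $R\subseteq V$ is efficient.

For each level $j$, summarize $R$ at resolution $\gamma'2^j/2$. Assign a point $p$ with $\rho(p)=2^j$ to its nearest representative within distance $4\rho(p)$. Fail if there is none.

Suppose that $P$ is normalized, $R$ is correct and $p\in C_i$. The representative of the group of $r_i$ is at distance at most $|p-r_i|+\gamma'\rho(p)/2$ from $p$. By Lemma 3.7, it must be $r_i$ itself. The same lemma gives $|p-r_i|\le a(p)\le4\rho(p)$. So $p$ is assigned to $r_i$. □

## C. Hardness in Unrestricted Dimension

We use the following consequence of Hypothesis 1 of Friggstad et al. (2019a), which was proved by Paradise (2020).

**Theorem C.1.** *There are constants $Q$ and $\zeta>0$ such that the following problem has no randomized polynomial-time algorithm unless NP = RP. The input is a $Q$-CNF formula in which each variable occurs a bounded number of times. It is promised to have a satisfying assignment $y^*$ such that every assignment at Hamming distance $r$ from $y^*$ violates at least $\zeta r$ clauses. The task is to find $y^*$.*

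*Proof of Proposition 1.3.* We build a bounded-degree graph with some vertices designated as *hubs*. Let $m=2^Q-1$. The vertices are:

- a hub $v_x$ for each variable $x$;
- two vertices $(x,C,0)$ and $(x,C,1)$ for each occurrence of $x$ in a clause $C$;
- for each clause $C$, hubs $u_C,g_{C,1},\dots,g_{C,m-1}$, and vertices $w_{C,1},\dots,w_{C,m}$, one for each assignment that satisfies $C$.

The edges are those needed to make the following sets cliques:

- $v_x$ together with all vertices $(x,\cdot,\beta)$, for each $\beta\in\{0,1\}$;
- $u_C$ and $w_{C,l}$ together with the vertices $(x,C,y_x)$, where $y$ is the $l$-th satisfying assignment of $C$;
- $\{g_{C,l},w_{C,l}\}$ and $\{g_{C,l},w_{C,l+1}\}$.

Let $k$ be the number of hubs. The assignment $y^*$ gives a partition $\mathcal C$ into $k$ cliques. The hub $v_x$ takes the vertices $(x,\cdot,1-y^*_x)$. The hub $u_C$ takes the clique that agrees with $y^*$. The hubs $g_{C,l}$ take the remaining vertices $w_{C,l}$ in order.

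Let $\kappa$ be the maximum degree. Map each vertex to the indicator vector of its edges, padded with private coordinates to have $\kappa+1$ ones. Squared distances are then $2\kappa$ for edges and $2\kappa+2$ for non-edges. The cost of a cluster $Z$ is $|Z|^{-1}\sum_{\{p,q\}\subseteq Z}|p-q|^2$. So a partition $\mathcal D$ into $k$ clusters costs
$$\kappa(n-k)+2\psi,\qquad\text{where }\psi=\sum_{Z\in\mathcal D}\frac{\#\{\text{non-edges in }Z\}}{|Z|}.$$

We claim that $\mathcal D$ contains all but $O(\psi)$ clusters of $\mathcal C$. Since degrees are bounded, a cluster $Z$ that is not a clique contributes $\Omega(|Z|)$ to ψ. Such clusters thus contain $O(\psi)$ vertices. The hubs are pairwise non-adjacent and as numerous as the clusters, so only $O(\psi)$ clusters have no hub. Hence all but $O(\psi)$ vertices lie in *proper* clusters, meaning cliques that contain a hub.

Call a clause $C$ *clean* if all vertices $w_{C,l}$ and $(x,C,\beta)$ lie in proper clusters. All but $O(\psi)$ clauses are clean. In a clean clause:

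- The $m$ vertices $w_{C,l}$ go to $m$ different hubs. Exactly one of them goes to $u_C$, and this determines where the others go.
- The two vertices of each occurrence are divided between $v_x$ and $u_C$. The one with $u_C$ agrees with the satisfying assignment chosen by $u_C$.

Set $y_x=\beta$ if the cluster of $v_x$ is proper and contains a vertex $(x,\cdot,1-\beta)$, and set $y_x$ arbitrarily otherwise. Then $y$ satisfies every clean clause. By the promise, it differs from $y^*$ in $O(\psi)$ variables. If a clause is clean and $y$ agrees with $y^*$ on it, the clusters of its hubs are as in $\mathcal C$. So is the cluster of $v_x$ when this holds for all clauses of $x$. This proves the claim. In particular, $\psi>0$ unless $\mathcal D=\mathcal C$.

A perturbation with factors in $[1,\alpha]$ multiplies the cost of every cluster by a number in $[1,\alpha^2]$. The clusters common to $\mathcal C$ and $\mathcal D$ cancel, and the other clusters of $\mathcal C$ cost $O(\psi)$ in total. After the perturbation, $\mathcal D$ therefore costs at least $2\psi-(\alpha^2-1)O(\psi)$ more than $\mathcal C$. For a suitable constant $\alpha_0>1$, this is positive whenever $\mathcal D\ne\mathcal C$. The instance is thus $\alpha_0$-resilient, and its optimal clustering reveals $y^*$. □
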